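\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}
\newcommand{\gap}{\hat\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Stabilization of $A_{T,T^\perp}^{(2)}$ by small perturbations of $T$ on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a bounded operator on a complex Hilbert space, let $T$ be a subspace of finite dimension $k\le\rank A$, and
let $0<\eps<1$. We prove that there is a subspace $T'$ within gap $\eps$ of $T$ such that $G=A_{T',T'^\perp}^{(2)}$
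exists and $\|GA\|,\|AG\|\le 16/\eps$. Thus the Galerkin method on $T'$ is quasi--optimal, with a constant that depends
neither on the operator nor on the dimension. The order $1/\eps$ is best possible. For invertible $A$ on a separable
space, we deduce that the Galerkin method converges for an open dense set of approximating sequences of subspaces (not
required to be nested) in the uniform gap metric. For such $A$ we also determine the closure of the set of all closed
subspaces $T$ for which $A_{T,T^\perp}^{(2)}$ exists.
\end{abstract}

\section{Introduction}

Let $H$ be a complex Hilbert space and let $B(H)$ be the algebra of bounded operators on $H$. We write $R(A)$ for the
range of an operator $A$, $N(A)$ for its kernel, and $P_T$ for the orthogonal projection onto a closed subspace $T$.
Given $A\in B(H)$ and closed subspaces $T,\,S$, the outer inverse $A_{T,S}^{(2)}$, when it exists, is the operator $G$
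determined by
$$
GAG=G,\quad R(G)=T,\quad N(G)=S.
$$
The choice $S=T^\perp$ gives the Bott--Duffin inverse \cite{BD}. It exists exactly when the compression $A_T=P_TA|_T$ is
invertible, and then $G=A_T^{-1}P_T$. It is the solution operator of the Galerkin method for $Ax=b$, since $Gb$ is the
unique $x_T\in T$ with $Ax_T-b\perp T$. The error $\|x-x_T\|$ is at most $\|GA\|\dist(x,T)$ (cf. \cite{XZ}).

Du and Xue proved that the existence of $A_{T,S}^{(2)}$ survives perturbations of $T$ and $S$ that are small in the gap
$\gap$, both on Banach spaces \cite{DX1} and on Hilbert spaces \cite{DX2}; see also \cite{Bo}. These results start from
an outer inverse that exists, and the perturbations they allow shrink to zero as its norm grows. For a non--coercive
operator, however, a given subspace may be singular or nearly so. The Galerkin method can diverge even for an invertible
Toeplitz operator and the standard basis \cite{Tr}. For invertible $A$, it converges for all approximating sequences of
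subspaces only if $A$ is a compact perturbation of a coercive operator \cite{ACE}.

This leads to the converse of the problem in \cite{DX2}: can a small perturbation of $T$ \emph{produce} a well--behaved
$A_{T,T^\perp}^{(2)}$, and how good can it be made? The difficulty is that one subspace must serve as both trial space
and test space. The closest estimates known to us depend on the dimension. Let $s_j$ denote the $j$th singular value.
Shah \cite[Proposition 3.3]{Sh} showed that a Haar random $k$--dimensional subspace of $\mathbb C^n$ satisfies
$s_k(A_T)\le t\,s_k(A)$ with probability at most $24k^3(n-1)t$, provided $\rank A\ge k$. When $k$ rows and $k$ columns
of an $n\times n$ matrix may be selected independently, maximal volume pivoting \cite{GT,MG} recovers the leading
singular values up to the factor $1+5kn$ \cite[Theorem 3.1]{DGTY}.

We answer the question with absolute constants when $\dim T=k$ is finite and $\rank A\ge k$. The rank condition is
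clearly necessary. For every $0<\eps<1$, Theorem \ref{main} gives a subspace $T'$ with $\gap(T,T')\le\eps$ such that
$G=A_{T',T'^\perp}^{(2)}$ exists and
$$
\|GA\|,\,\|AG\|\le\frac{16}{\eps},\qquad s_j(A_{T'})\ge\frac{\eps^2}{512}\,s_j(A)\quad(j\le k),\qquad
\|A-AGA\|\le\frac{512}{\eps^2}\,s_{k+1}(A).
$$
One subspace can serve $m$ such operators at once, with $\eps/m$ in place of $\eps$ in these bounds, and the resulting
order $m/\eps$ in the first bound is optimal.

Two further results concern an invertible operator on a separable space. Theorem \ref{generic} shows that every
approximating sequence of finite--dimensional subspaces has an arbitrarily small uniform perturbation for which the
Galerkin method converges; the perturbed subspaces need not be nested. Theorem \ref{closure} shows that a closed
subspace $T$ of any dimension is a limit of subspaces $T'$ for which $A_{T',T'^\perp}^{(2)}$ exists, unless $A_T$ is
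semi--Fredholm of nonzero index. This last result is qualitative.

The proof of the main theorem builds on two known ideas. One is the maximal volume principle mentioned above. The other,
used for plank problems in \cite{OM,Zh,GKP}, is to maximize a product of polynomials and then locate its zeros along a
line through the maximum point.

\section{Preliminaries}

The gap between closed subspaces $M,\,N$ of $H$ is $\gap(M,N)=\|P_M-P_N\|$. For $K\in B(T,T^\perp)$, the graph of $K$
is the subspace $\{x+Kx\,\vert\,x\in T\}$. We set $s_j(A)=\inf\{\|A-F\|\,\vert\,\rank F<j\}$. We shall use the following
standard facts.

\begin{proposition}\label{facts}
Let $T,\,T'$ be closed subspaces of $H$ and let $A\in B(H)$.
\begin{enumerate}
\item[$(1)$] $\gap(T,T')<1$ if and only if $T'$ is the graph of some $K\in B(T,T^\perp)$. In this case
$\gap(T,T')=\|K\|(1+\|K\|^2)^{-1/2}$ {\rm(see \cite{KMM})}.
\item[$(2)$] The semi--Fredholm operators of a given index form an open set {\rm(see \cite[Chapter IV]{Ka})}.
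\item[$(3)$] $\|A\|\le2\sup\{|\ip{Ax}{x}|\,\vert\,\|x\|=1\}$.
\item[$(4)$] If $P$ is a nonzero polynomial on $\mathbb C^n\times\mathbb C^n$, then $P(z,\bar z)\ne0$ for all $z$ in a
dense subset of $\mathbb C^n$.
\end{enumerate}
\end{proposition}

Since $\gap(T^\perp,T'^\perp)=\gap(T,T')$, the main theorem of Du and Xue contains the next statement.

\begin{lemma}[{\cite[Theorem 3.4]{DX2}}]\label{open}
Suppose that $G=A_{T,T^\perp}^{(2)}$ exists and that $\gap(T,T')<(1+\|A\|\|G\|)^{-2}$. Then $A_{T',T'^\perp}^{(2)}$
exists and has norm at most $2\|G\|$.
\end{lemma}

Let $J\in B(T,H)$ be bounded below and put $T'=JT$. Viewing $J$ as an isomorphism of $T$ onto $T'$, we have
$J^*AJ=J^*A_{T'}J$. So $A_{T'}$ is invertible, or semi--Fredholm of a given index, exactly when $J^*AJ$ is. In the
invertible case,
\begin{equation}\label{Jformula}
A_{T',T'^\perp}^{(2)}=J(J^*AJ)^{-1}J^*.
\end{equation}
For $A=I$ this is a formula for $P_{T'}$, which shows that $\gap(T,JT)\to0$ when $J$ tends in norm to the inclusion of
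$T$. If $\dim T<\infty$, we also have $\det A_{T'}=\det(J^*AJ)/\det(J^*J)$.

Now assume that $T\ne\{0\}$ and that $G=A_{T,T^\perp}^{(2)}$ exists. With respect to $H=T\oplus T^\perp$, write
\begin{equation}\label{blocks}
A=\begin{pmatrix}A_T&A_{12}\\A_{21}&A_{22}\end{pmatrix},\quad U=A_T^{-1}A_{12},\quad L=A_{21}A_T^{-1},\quad
\Sigma=A_{22}-A_{21}A_T^{-1}A_{12}.
\end{equation}
Then
$$
GA=\begin{pmatrix}I&U\\0&0\end{pmatrix},\quad AG=\begin{pmatrix}I&0\\L&0\end{pmatrix},\quad
A-AGA=\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix},
$$
and therefore
\begin{equation}\label{norms}
\|I-GA\|^2\le\|GA\|^2=1+\|U\|^2,\qquad\|I-AG\|^2\le\|AG\|^2=1+\|L\|^2.
\end{equation}
If $K\in B(T,T^\perp)$ and $Jx=x+Kx$, multiplying out gives
\begin{equation}\label{graph}
J^*AJ=(I+K^*L)A_T(I+UK)+K^*\Sigma K.
\end{equation}

We measure the quality of $G$ by
$$
\nu(A,T)=\max\big\{\|GA\|,\ \|AG\|,\ (\|G\|\|A-AGA\|)^{1/2}\big\}\ge1,
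$$
and we put $\nu(A,T)=\infty$ if $G$ does not exist. The next lemma shows what this number controls. Parts (2) and (3)
are versions of the usual estimates for rank revealing factorizations (cf. \cite{MG,DGTY}).

\begin{lemma}\label{conseq}
Let $1\le k=\dim T<\infty$, $\nu=\nu(A,T)<\infty$ and $G=A_{T,T^\perp}^{(2)}$. Then
\begin{enumerate}
\item[$(1)$] $\|x-GAx\|\le\|GA\|\dist(x,T)\le\nu\dist(x,T)$ for all $x\in H$.
\item[$(2)$] $s_j(A)\le2\nu^2s_j(A_T)$ for $1\le j\le k$.
\item[$(3)$] $\|A-AGA\|\le2\nu^2s_{k+1}(A)$.
\item[$(4)$] If $\gap(T,T')\le\dfrac1{3\nu}$, then $A_{T',T'^\perp}^{(2)}$ exists and has norm at most $4\|G\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) follows from (\ref{norms}), because $I-GA$ vanishes on $T$.

(2) We have $AGA=(AG)A_T(GA)$ and $\|\Sigma\|\le\nu^2/\|G\|=\nu^2s_k(A_T)$. Hence
$$
s_j(A)\le s_j(AGA)+\|\Sigma\|\le\nu^2s_j(A_T)+\nu^2s_k(A_T)\le2\nu^2s_j(A_T).
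$$

(3) Let $u\in T^\perp$ be a unit vector with $\Sigma u\ne0$. For $x=t+\lambda u$ with $t\in T$, we have
$x=GAx+\lambda(I-GA)u$ and $\lambda\Sigma u=(I-AG)Ax$. By (\ref{norms}),
$$
\|x\|\le\Big(\|G\|+\frac{\nu^2}{\|\Sigma u\|}\Big)\|Ax\|\le\frac{2\nu^2}{\|\Sigma u\|}\|Ax\|.
$$
This holds on a subspace of dimension $k+1$, so $\|\Sigma u\|\le2\nu^2s_{k+1}(A)$.

(4) By Proposition \ref{facts} (1), $T'$ is the graph of some $K$ with $\|K\|\le a/\nu$, where $a=8^{-1/2}$. For
$x\in T$, (\ref{graph}) yields
$$
\|J^*AJx\|\ge\frac{(1-a)^2-a^2}{\|G\|}\,\|x\|=\frac{1-2a}{\|G\|}\,\|x\|.
$$
Since $\dim T<\infty$, $J^*AJ$ is invertible. The bound follows from (\ref{Jformula}), as
$\|J\|^2\le9/8<4(1-2a)$.
\end{proof}

\section{Main results}

The analytic core of the paper is the following inequality in one variable. For real $c_j$ it is close to Lorentz's
theorem on incomplete polynomials \cite{Lo}; see also \cite[Lemma 2.1 and Remark 1.13]{GKP}. We need complex zeros and
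arbitrary exponents, so we give a direct proof.

\begin{lemma}\label{key}
Let $\mu_1,\dots,\mu_n>0$ and $c_1,\dots,c_n\in\mathbb C$. Suppose that
$$
\prod_{j=1}^n|1+c_jt|^{\mu_j}\le1+t^2\quad\text{for all }t\in\mathbb R.
$$
Then $|c_j|\le2/\mu_j$ for every $j$.
\end{lemma}
\begin{proof}
Square roots are taken with nonnegative real part. For every $a\in\mathbb C$,
\begin{equation}\label{integral}
\int_{-\infty}^\infty\log\Big|1+\frac a{s^2}\Big|\,ds=2\pi\re\sqrt a,
\end{equation}
and the integral converges absolutely. Indeed, $\int\log(1+a/s^2)\,ds=2\pi\sqrt a$ holds for $a>0$ by integration by
parts, and on $\mathbb C\setminus(-\infty,0]$ by analytic continuation. For $a=-b^2\le0$, the integrand has the
continuous primitive $(s-b)\log|s-b|+(s+b)\log|s+b|-2s\log|s|$, which vanishes at $\pm\infty$.

Fix $\beta>0$ and put $t(s)=1/(s^2-\beta)$. Since $1+ct(s)=\dfrac{1+(c-\beta)/s^2}{1-\beta/s^2}$, (\ref{integral}) gives
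$$
\int_{-\infty}^\infty\log|1+ct(s)|\,ds=2\pi\re\sqrt{c-\beta}\ge0\qquad(c\in\mathbb C).
$$
Take logarithms in the hypothesis, write $1+t^2=|1+\mathrm it|^2$, substitute $t=t(s)$ and integrate in $s$. Every term
on the left has a nonnegative integral, so for each $j$,
\begin{equation}\label{roots}
\mu_j\re\sqrt{c_j-\beta}\le2\re\sqrt{\mathrm i-\beta}.
\end{equation}
For any $c\in\mathbb C$ we have
$$
4\beta\big(\re\sqrt{c-\beta}\,\big)^2=2\beta(|c-\beta|+\re c-\beta)=|c|^2-(|c-\beta|-\beta)^2.
$$
For $c=\mathrm i$ this is at most $1$. Thus (\ref{roots}) implies
$$
\mu_j^2\big[\,|c_j|^2-(|c_j-\beta|-\beta)^2\big]\le4\quad\text{for all }\beta>0.
$$
Replacing $t$ by $-t$ if necessary, we may assume that $\re c_j\ge0$ for the index under consideration. If $\re c_j>0$,
take $\beta=|c_j|^2/(2\re c_j)$, for which $|c_j-\beta|=\beta$. If $\re c_j=0$, let $\beta\to\infty$. In both cases
$\mu_j|c_j|\le2$.
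\end{proof}

The determinants that we shall meet depend on both $z$ and $\bar z$. The next lemma bounds their coefficients. It allows
a small error because a supremum over subspaces need not be attained when $\dim H=\infty$.

\begin{lemma}\label{coeff}
Let $p_1,\dots,p_m>0$ and $\theta>1$. There is $\eta>0$ with the following property. Suppose that the functions
$q_i(z)=(1+y_iz)(1+x_i\bar z)+g_i|z|^2$, where $x_i,y_i,g_i\in\mathbb C$, satisfy
\begin{equation}\label{product}
\prod_{i=1}^m|q_i(z)|^{p_i}\le(1+\eta)(1+|z|^2)\quad\text{for all }z\in\mathbb C.
\end{equation}
Then, for every $i$,
\begin{enumerate}
\item[$(1)$] $\max\{|x_i|,|y_i|,|g_i|^{1/2}\}\le2\theta/p_i$.
\item[$(2)$] $|y_i|\le\theta/p_i$ if $x_i=\bar y_i$ and $g_i=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that (\ref{product}) with $\eta=0$ implies both assertions with $\theta=1$. Put $d_i=x_iy_i+g_i$ and
$Q_i(z,\zeta)=1+y_iz+x_i\zeta+d_iz\zeta$, so that $q_i(z)=Q_i(z,\bar z)$. For $|\omega|=1$, factor
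$$
Q_i(t\omega,t\bar\omega)=(1+c_it)(1+c_i't)
$$
as a polynomial in $t$. For real $t$ this equals $q_i(t\omega)$, so Lemma \ref{key} gives $|c_i|,|c_i'|\le2/p_i$. In the
situation of (2), choose $\omega$ with $y_i\omega=|y_i|$. Then $c_i=c_i'=|y_i|$, and Lemma \ref{key} with the exponent
$2p_i$ gives $|y_i|\le1/p_i$.

To prove (1), fix $i$, drop it from the notation and put $\lambda=2/p$. We have seen that $Q(t\omega,t\bar\omega)\ne0$
for all $|\omega|=1$ and all \emph{complex} $t$ with $|t|<1/\lambda$. Every pair $(z,\zeta)$ with
$|z|=|\zeta|<1/\lambda$ has this form. Since $Q(z,\zeta)=(1+yz)+\zeta(x+dz)$, it follows that $|1+yz|\ne|z||x+dz|$ on
the disc $|z|<1/\lambda$. The disc is connected and contains $0$, so
$$
|1+yz|>|z||x+dz|\qquad(|z|<1/\lambda).
$$
In particular $|y|\le\lambda$, and $f(z)=(x+dz)/(1+yz)$ is holomorphic on the disc with $|zf(z)|<1$. By the Schwarz
lemma, $|f|\le\lambda$. Therefore $|x|=|f(0)|\le\lambda$, and Cauchy's estimate gives $|g|=|d-xy|=|f'(0)|\le\lambda^2$.

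Now suppose that the lemma fails for some $\theta>1$. Then there are families $(q_{i,n})_i$ that satisfy (\ref{product})
with $\eta_n\to0$ and violate the same assertion at the same index. Let $N_{i,n}\ge1$ be the largest modulus of the four
coefficients of $Q_{i,n}$. Along a subsequence, each $Q_{i,n}/N_{i,n}$ converges to a nonzero polynomial. By Proposition
\ref{facts} (4), there is $z_0$ such that none of these limits vanishes at $(z_0,\bar z_0)$. Evaluating (\ref{product})
at $z_0$ shows that $\prod_iN_{i,n}^{p_i}$ is bounded, hence so is each $N_{i,n}$. Along a further subsequence all
coefficients converge. The limit family satisfies (\ref{product}) with $\eta=0$ and violates (1) or (2) with $\theta=1$.
This contradicts the first part of the proof.
\end{proof}

We first find a good subspace without prescribing its position.

\begin{proposition}\label{global}
Let $k\ge1$ be an integer and let $A_1,\dots,A_m\in B(H)$ have rank at least $k$. Let $p_i>0$ with $\sum_ip_i\le1$, and
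let $\theta>1$. Then there is a $k$--dimensional subspace $M$ such that, for every $i$,
$G_i=(A_i)_{M,M^\perp}^{(2)}$ exists and
\begin{enumerate}
\item[$(1)$] $\nu(A_i,M)\le4\theta/p_i$.
\item[$(2)$] $\|G_iA_i\|^2\le1+\theta^2/p_i^2$ if $A_i$ is self--adjoint of rank $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $\dim H>k$, since otherwise $M=H$ works. On the set of $k$--dimensional subspaces, consider the
bounded function
$$
\Phi(M)=\prod_{i=1}^m|\det(A_i)_M|^{p_i}.
$$
It is not identically zero. To see this, choose a finite--dimensional subspace $H_0$ such that every $(A_i)_{H_0}$ has
rank at least $k$. For linear maps $V,W\colon\mathbb C^k\to H_0$, each $\det(W^*A_iV)$ is a nonzero polynomial in the
entries of $V$ and $\overline W$. By Proposition \ref{facts} (4), $\prod_i\det(V^*A_iV)\ne0$ for some $V$. This $V$ is
injective, and $\Phi(R(V))>0$.

Take $\eta$ from Lemma \ref{coeff} and choose $M$ with $(1+\eta)\Phi(M)\ge\sup\Phi$. Then every $G_i$ exists. Let
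$U_i,L_i,\Sigma_i$ be the operators (\ref{blocks}) for $A_i$ and $M$.

Fix unit vectors $v\in M$ and $u\in M^\perp$. For $z\in\mathbb C$, let $M_z$ be the graph of $K=z\ip{\cdot}{v}u$, and
let $J\xi=\xi+K\xi$ for $\xi\in M$. Then $\det(J^*J)=1+|z|^2$. Put
$$
y_i=\ip{U_iu}{v},\qquad x_i=\ip{L_iv}{u},\qquad g_i=\ip{G_iv}{v}\ip{\Sigma_iu}{u},
$$
and define $q_i$ as in Lemma \ref{coeff}. We claim that
\begin{equation}\label{exchange}
\det(J^*A_iJ)=q_i(z)\det(A_i)_M.
\end{equation}
By continuity, it suffices to consider $z$ with $\alpha=(1+y_iz)(1+x_i\bar z)\ne0$. By (\ref{graph}),
$$
J^*A_iJ=C+|z|^2\ip{\Sigma_iu}{u}\ip{\cdot}{v}v,\qquad C=(I+K^*L_i)(A_i)_M(I+U_iK).
$$
The outer factors of $C$ are rank one perturbations of $I$, and $\det C=\alpha\det(A_i)_M$. Moreover,
$$
(I+K^*L_i)v=(1+x_i\bar z)v,\qquad\ip{(I+U_iK)\xi}{v}=(1+y_iz)\ip{\xi}{v}\quad(\xi\in M),
$$
so $\ip{C^{-1}v}{v}=\ip{G_iv}{v}/\alpha$. Now (\ref{exchange}) follows from the identity
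$\det(C+\lambda\ip{\cdot}{v}v)=(1+\lambda\ip{C^{-1}v}{v})\det C$.

Since $\Phi(M_z)\le(1+\eta)\Phi(M)$ and $\sum_ip_i\le1$, (\ref{exchange}) shows that (\ref{product}) holds. We apply
Lemma \ref{coeff} (1) and take suprema over $u$ and $v$, which vary independently. Using Proposition \ref{facts} (3) for
$G_i|_M$ and for $\Sigma_i$, we obtain
$$
\|U_i\|,\,\|L_i\|\le\frac{2\theta}{p_i},\qquad\|G_i\|\|\Sigma_i\|\le\frac{16\theta^2}{p_i^2}.
$$
Together with (\ref{norms}), this proves (1).

If $A_i$ is self--adjoint of rank $k$, then $L_i=U_i^*$ and $\Sigma_i=0$. Hence $x_i=\bar y_i$ and $g_i=0$ for all $u$
and $v$. Lemma \ref{coeff} (2) gives $\|U_i\|\le\theta/p_i$, which is (2).
\end{proof}

We can now prove the main theorem. To keep the subspace near $T$, we adjoin $P_T$ to the family of operators and rescale
the directions orthogonal to $T$.

\begin{theorem}\label{main}
Let $T$ be a subspace of $H$ with $1\le k=\dim T<\infty$, and let $A_1,\dots,A_m\in B(H)$ have rank at least $k$. Let
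$0<\eps<1$, let $w_i>0$ with $\sum_iw_i\le1$, and put $\Lambda_i=\dfrac{16}{w_i\eps}$. Then there is a subspace $T'$
with $\gap(T,T')\le\eps$ such that, for every $i$, $G_i=(A_i)_{T',T'^\perp}^{(2)}$ exists and
\begin{equation}\label{mainbound}
\|G_iA_i\|\le\Lambda_i,\qquad\|A_iG_i\|\le\Lambda_i,\qquad\|G_i\|\|A_i-A_iG_iA_i\|\le\Lambda_i^2.
\end{equation}
Consequently,
\begin{enumerate}
\item[$(1)$] $\|x-G_iA_ix\|\le\Lambda_i\dist(x,T')$ for all $x\in H$.
\item[$(2)$] $s_j((A_i)_{T'})\ge\dfrac{s_j(A_i)}{2\Lambda_i^2}$ for $1\le j\le k$. In particular,
$\|G_i\|\le\dfrac{2\Lambda_i^2}{s_k(A_i)}$.
\item[$(3)$] $\|A_i-A_iG_iA_i\|\le2\Lambda_i^2s_{k+1}(A_i)$.
\item[$(4)$] If $\gap(T',T'')\le\dfrac{1}{3\Lambda_i}$, then $(A_i)_{T'',T''^\perp}^{(2)}$ exists and has norm at most
$4\|G_i\|$.
\item[$(5)$] $\|G_i\|\le\Lambda_i\|A_i^{-1}\|$ if $A_i$ is invertible.
\end{enumerate}
\end{theorem}
\begin{proof}
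Choose $\theta\in(1,2]$ with $\theta^2\le(1-\eps^2)^{-1/2}$, and put
$$
\tau=\frac{\theta\eps}2<1,\qquad D=P_T+\tau P_{T^\perp}.
$$
Apply Proposition \ref{global} to the operators $B_0=P_T$ and $B_i=DA_iD$ $(1\le i\le m)$, with the weights $p_0=1/2$
and $p_i=w_i/2$. We obtain a $k$--dimensional subspace $M$ such that all $F_i=(B_i)_{M,M^\perp}^{(2)}$ exist and
$$
\|F_0P_T\|^2\le1+4\theta^2,\qquad\nu(B_i,M)\le\frac{8\theta}{w_i}\quad(1\le i\le m).
$$
Set $T'=DM$.

The operator $F_0P_T$ is an idempotent with range $M$. Its kernel has codimension $k$ and contains $T^\perp$, so it
equals $T^\perp$. Hence $F_0P_T=\begin{pmatrix}I&0\\K&0\end{pmatrix}$ on $T\oplus T^\perp$ for some $K$, and $M$ is the
graph of $K$. From $1+\|K\|^2=\|F_0P_T\|^2$ we get $\|K\|\le2\theta$. Thus $T'$ is the graph of $\tau K$, and
$\|\tau K\|\le\theta^2\eps\le\eps(1-\eps^2)^{-1/2}$. By Proposition \ref{facts} (1), $\gap(T,T')\le\eps$.

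For $1\le i\le m$, put $G_i=DF_iD$. Then $G_iA_iG_i=G_i$, $R(G_i)=T'$ and $N(G_i)=D^{-1}(M^\perp)=T'^\perp$. So
$G_i=(A_i)_{T',T'^\perp}^{(2)}$. Furthermore,
\begin{gather*}
G_iA_i=D(F_iB_i)D^{-1},\qquad A_iG_i=D^{-1}(B_iF_i)D,\\
A_i-A_iG_iA_i=D^{-1}(B_i-B_iF_iB_i)D^{-1}.
\end{gather*}
Since $\|D\|\le1$ and $\|D^{-1}\|\le1/\tau$, it follows that
$$
\nu(A_i,T')\le\frac{\nu(B_i,M)}\tau\le\frac{8\theta}{w_i\tau}=\Lambda_i.
$$
This is (\ref{mainbound}). Assertions (1)--(4) follow from Lemma \ref{conseq}, and (5) from $G_i=(G_iA_i)A_i^{-1}$.
\end{proof}

\begin{remark}\label{sharp}
The bound $\Lambda_i$ for $\|G_iA_i\|$ is optimal up to an absolute factor. Let $\eps\le1/2$, $\sum_iw_i=1$,
$H=\mathbb C^2$ and $T=\mathbb C(1,0)$. Put
$$
r=\eps(1-\eps^2)^{-1/2},\qquad r_i=r(w_1+\dots+w_{i-1}),\qquad A_i=\operatorname{diag}(r_i^2,-1).
$$
If $\gap(T,T')\le\eps$, then $T'$ is spanned by $\xi=(1,z)$ with $|z|\le r$. Choose $i$ with $r_i\le|z|\le r_i+rw_i$.
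Either $G_i$ does not exist, or
$$
\|G_iA_i\|=\frac{\|\xi\|\|A_i\xi\|}{|\ip{A_i\xi}{\xi}|}\ge\frac{|z|}{|z|^2-r_i^2}\ge\frac1{2rw_i}\ge\frac1{3w_i\eps}.
$$
In the same example $s_1((A_1)_{T'})\le\eps^2s_1(A_1)$, so the power of $\eps$ in (2) is optimal as well.

Complex scalars are essential: the rotation of $\mathbb R^2$ through a right angle has zero compression to every line.
\end{remark}

We turn to the convergence of the Galerkin method. Let $H$ be separable and infinite--dimensional. A sequence $(T_n)$ of
nonzero finite--dimensional subspaces is \emph{approximating} if $\dist(x,T_n)\to0$ for every $x\in H$. As in
\cite{ACE}, the $T_n$ need not be nested. Let $\mathcal T$ be the set of these sequences, with the metric
$\sup_n\gap(T_n,T_n')$. It is complete, because a norm limit of orthogonal projections of finite rank is again such a
projection, and strong convergence to $I$ passes to uniform limits.

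For invertible $A$, let $\mathcal T_A$ consist of the $(T_n)\in\mathcal T$ for which all $A_{T_n,T_n^\perp}^{(2)}$ exist
and converge strongly to $A^{-1}$. By the uniform boundedness principle and Lemma \ref{conseq} (1), this holds exactly
when these operators exist and are uniformly bounded.

\begin{theorem}\label{generic}
Let $H$ be separable and infinite--dimensional, and let $A\in B(H)$ be invertible.
\begin{enumerate}
\item[$(1)$] Let $(T_n)\in\mathcal T$ and $0<\eps\le(2\|A\|\|A^{-1}\|)^{-1}$. There is $(T_n')\in\mathcal T$ such that,
for all $n$, $\gap(T_n,T_n')\le\eps$, the operator $G_n=A_{T_n',(T_n')^\perp}^{(2)}$ exists, and
$$
\|x-G_nAx\|\le\frac{20}\eps\dist(x,T_n')\qquad(x\in H).
$$
\item[$(2)$] $\mathcal T_A$ is open and dense in $\mathcal T$. Hence $\bigcap_i\mathcal T_{A_i}$ is dense for every
countable family of invertible operators $A_i$.
\end{enumerate}
\end{theorem}
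\begin{proof}
(1) A perturbation of fixed size $\eps$ could destroy the approximation property. We therefore leave a growing part of
$T_n$ unchanged.

Let $E_j$ be the span of the first $j$ vectors of an orthonormal basis of $H$. By Theorem \ref{main}, there is $F_j$
with $\gap(E_j,F_j)<1/j$ and $A_{F_j}$ invertible. Put $F_{j,n}=P_{T_n}F_j$. For fixed $j$, $P_{T_n}|_{F_j}$ tends in
norm to the inclusion of $F_j$. So there are $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the compression of $A$ to
$F_{j,n}$ is invertible, $F_{j,n}\ne T_n$, $\gap(F_j,F_{j,n})<1/j$, and
\begin{equation}\label{dual}
\|A\|\,\|(I-P_{T_n})(A^*)^{-1}P_{F_{j,n}}\|\le\frac1{10}.
\end{equation}

For $n<n_1$, take $T_n'$ from Theorem \ref{main} with $m=w_1=1$. For $n_j\le n<n_{j+1}$, put $F=F_{j,n}$ and let
$\Sigma\in B(F^\perp)$ be the Schur complement (\ref{blocks}) of $A_F$ in $A$. It is invertible, since $A$ and $A_F$
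are. We have no bound for $\|\Sigma\|$, but Theorem \ref{main} needs none. Applied in $F^\perp$, it gives a subspace
$M\subset F^\perp$ with $\gap(T_n\ominus F,M)\le\eps$ and $\nu(\Sigma,M)\le16/\eps$. Set $T_n'=F\oplus M$. Then
$\gap(T_n,T_n')\le\eps$ and $\dist(x,T_n')\le\dist(x,E_j)+2\|x\|/j$, so $(T_n')\in\mathcal T$.

By (\ref{blocks}), $Ae\perp F$ implies $Ae=\Sigma P_{F^\perp}e$. Therefore
\begin{equation}\label{reduce}
Ae\perp T_n'\quad\Longrightarrow\quad\Sigma P_{F^\perp}e\perp M.
\end{equation}
If $e\in T_n'$ and $Ae\perp T_n'$, then $P_{F^\perp}e=0$ because $\Sigma_M$ is invertible, and then $e=0$ because $A_F$
is invertible. Thus $G_n$ exists.

Now let $e=x-G_nAx$, so that $Ae\perp T_n'$ and $P_{F^\perp}x-P_{F^\perp}e\in M$. By (\ref{reduce}), $P_{F^\perp}e$ is
the Galerkin error of $P_{F^\perp}x$ for $\Sigma$ and $M$. Lemma \ref{conseq} (1) gives
$$
\|P_{F^\perp}e\|\le\frac{16}\eps\dist(P_{F^\perp}x,M)=\frac{16}\eps\dist(x,T_n').
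$$
For a unit vector $f\in F$, (\ref{dual}) yields
$$
|\ip{e}{f}|=|\ip{Ae}{(I-P_{T_n'})(A^*)^{-1}f}|\le\Big(\frac1{10}+\eps\|A\|\|A^{-1}\|\Big)\|e\|\le\frac35\|e\|.
$$
So $\|P_Fe\|\le\frac35\|e\|$, whence $\|e\|\le\frac54\|P_{F^\perp}e\|$. This proves (1).

(2) $\mathcal T_A$ is dense by (1) and open by Lemma \ref{open}. The last assertion follows from Baire's theorem.
\end{proof}

We close with subspaces of arbitrary dimension, where a new obstruction appears. If $A$ is the bilateral shift and $T$ is
the Hardy space, then $A_T$ has index $-1$, and so does every nearby compression. On a separable space, the index is the
only obstruction to approximating an operator by invertible ones (cf. \cite{FK}). The next theorem shows that, for
compressions of an invertible operator, the approximation can be achieved by moving the subspace alone.

\begin{theorem}\label{closure}
Let $H$ be separable, let $A\in B(H)$ be invertible and let $T$ be a closed subspace. The following are equivalent.
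\begin{enumerate}
\item[$(1)$] For every $\eps>0$, there is a closed subspace $T'$ with $\gap(T,T')<\eps$ such that
$A_{T',T'^\perp}^{(2)}$ exists.
\item[$(2)$] $A_T$ is either Fredholm of index zero or not semi--Fredholm.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $B=A_T$.

(1)$\Rightarrow$(2). Write $T'$ as the graph of $K$ and let $Jx=x+Kx$. As $\eps\to0$, the invertible operators $J^*AJ$
tend to $B$. Now apply Proposition \ref{facts} (2).

(2)$\Rightarrow$(1). Suppose first that $B$ is Fredholm of index zero. Choose $E\in B(T)$ of finite rank with $B+E$
invertible, and put
$$
J_zx=x+zA^{-1}Ex\quad(x\in T),\qquad C(z,\zeta)=(J_{\bar\zeta})^*AJ_z.
$$
Then $C(1,0)=B+E$, and $C(z,\zeta)-C(1,0)$ is a polynomial in $z,\zeta$ whose coefficients have finite rank. Hence
$P(z,\zeta)=\det\big(C(1,0)^{-1}C(z,\zeta)\big)$ is a polynomial with $P(1,0)=1$. By Proposition \ref{facts} (4), there
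are arbitrarily small $z$ with $P(z,\bar z)\ne0$. For these $z$ the operator $J_z^*AJ_z$ is invertible, and we take
$T'=J_zT$.

Suppose now that $B$ is not semi--Fredholm. Then neither $B$ nor $B^*$ is bounded below on any closed subspace of finite
codimension in $T$. By the previous paragraph, it suffices to find subspaces arbitrarily close to $T$ on which the
compression of $A$ is Fredholm of index zero.

For $e\in T$, put $H(e)=\spn\{e,Ae,A^*e,Be,B^*e\}$. Given $e_1,\dots,e_{n-1}$, the conditions $H(e)\perp H(e_j)$ for
$j<n$ define a closed subspace of finite codimension in $T$. In each of the two cases below, this allows us to choose
unit vectors $e_n\in T$ inductively so that the spaces $H(e_n)$ are mutually orthogonal and
$\min\{\|Be_n\|,\|B^*e_n\|\}\to0$. Let $T_0$ be the closed span of the $e_n$ and let $T_1=T\ominus T_0$. The operator
$A_{T_0}$ is diagonal with entries $\ip{Be_n}{e_n}\to0$, so it is compact.

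For $\Theta\in B(H,T_1)$ and $\tau>0$, put $J_\tau x=x+\tau\Theta^*P_{T_1}x$ for $x\in T$. On $T_0\oplus T_1$,
$$
J_\tau^*AJ_\tau=\begin{pmatrix}A_{T_0}&R_2^*\\R_1&*\end{pmatrix},\qquad
R_1=(P_{T_1}+\tau\Theta)A|_{T_0},\quad R_2=(P_{T_1}+\tau\Theta)A^*|_{T_0}.
$$
We shall choose $(e_n)$ and $\Theta$ so that $R_1$ and $R_2$ are compact perturbations of invertible operators for all
small $\tau>0$. Then $J_\tau^*AJ_\tau$ is also a compact perturbation of an invertible operator, and the subspaces
$J_\tau T$ have the required property.

\emph{Case 1: the map $x\mapsto(Bx,B^*x)$ is not bounded below on any closed subspace of finite codimension in $T$.}
Choose $e_n$ with $\|Be_n\|,\|B^*e_n\|\le2^{-n}$. After discarding every second vector, we may assume that
$\dim T_1=\infty$. Let $(f_n)$ be an orthonormal basis of $T_1$. The vectors $Ae_n$ and $A^*e_n$ have norm at least
$\gamma=\|A^{-1}\|^{-1}$. A unit vector $h_n\in H(e_n)$ bisecting the angle between the lines they span satisfies
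$$
|\ip{Ae_n}{h_n}|\ge\gamma/\sqrt2,\qquad|\ip{A^*e_n}{h_n}|\ge\gamma/\sqrt2.
$$
Put $\Theta=\sum_n\ip{\cdot}{h_n}f_n$. Then $\Theta Ae_n=\ip{Ae_n}{h_n}f_n$ and $\Theta A^*e_n=\ip{A^*e_n}{h_n}f_n$, so
$\Theta A|_{T_0}$ and $\Theta A^*|_{T_0}$ are invertible. The operators $P_{T_1}A|_{T_0}=P_{T_1}B|_{T_0}$ and
$P_{T_1}A^*|_{T_0}=P_{T_1}B^*|_{T_0}$ are compact. Hence $R_1$ and $R_2$ have the desired form.

\emph{Case 2: there is $\rho>0$ such that $\|Bx\|+\|B^*x\|\ge2\rho\|x\|$ on a closed subspace of finite codimension in
$T$.} In that subspace choose $e_{2n-1}=a_n$ and $e_{2n}=b_n$ with $\|Ba_n\|,\|B^*b_n\|\le2^{-n}\rho$. Put
$$
a_n'=P_{T_1}A^*a_n=B^*a_n-\ip{B^*a_n}{a_n}a_n,\qquad b_n'=P_{T_1}Ab_n=Bb_n-\ip{Bb_n}{b_n}b_n.
$$
These vectors lie in $H(a_n)$ and $H(b_n)$ respectively, so they are mutually orthogonal. Their norms lie between $\rho$
and $\|A\|$. The spaces $T_1\ominus\overline{\spn}\{b_n'\}$ and $T_1\ominus\overline{\spn}\{a_n'\}$ are therefore
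infinite--dimensional. Let $(f_n)$ and $(f_n')$ be orthonormal bases of them, in that order, and put
$$
\Theta=\sum_n\frac{\ip{\cdot}{Aa_n}}{\|Aa_n\|^2}\,f_n+\sum_n\frac{\ip{\cdot}{A^*b_n}}{\|A^*b_n\|^2}\,f_n'.
$$
Then $\|\Theta\|\le2\|A^{-1}\|$, $\Theta Aa_n=f_n$ and $\Theta A^*b_n=f_n'$.

Let $P_a$ and $P_b$ be the orthogonal projections of $T_0$ onto the closed spans of $(a_n)$ and $(b_n)$. The operator
$W\colon T_0\to T_1$ defined by $Wa_n=f_n$ and $Wb_n=b_n'$ is invertible. Evaluating on $a_n$ and $b_n$ shows that
$$
R_1=(W+\tau\Theta AP_b)(\tau P_a+P_b)+P_{T_1}BP_a.
$$
The first term is invertible for small $\tau>0$, and the second is compact. In the same way, with $W'a_n=a_n'$ and
$W'b_n=f_n'$,
$$
R_2=(W'+\tau\Theta A^*P_a)(P_a+\tau P_b)+P_{T_1}B^*P_b
$$
is a compact perturbation of an invertible operator for small $\tau>0$. This completes the proof.
\end{proof}

We do not know whether the bound of order $1/\eps$ in Theorem \ref{main} remains valid for the infinite--dimensional
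subspaces that satisfy the conditions of Theorem \ref{closure}.

\end{document}
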